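# Sampling from the Boltzmann Kernel: When Locality and Equivariance Force Creativity

Claude

*Autonomous unpublished manuscript*

## Abstract

Bechara et al. showed that the optimal local, translation-equivariant denoiser for uniform discrete diffusion is a Boltzmann kernel over training patches, and proposed this kernel as an explanation of creativity. Their theorem describes a single denoising step. We strengthen it to a theorem about the generated samples, with a sharp threshold. For $L\times L$ images, $w\times w$ windows and $N$ sampling steps, the critical window is $w_c=\max\{L/N,\,L^{1/3}\}$, up to logarithmic factors. Below it, with high probability, the sample is far from every training image that is not dominated by one token. This holds for every training set of polynomial size, and for every local equivariant denoiser, optimal or not. Above it, we construct training sets of polynomial size on which the exact Boltzmann kernel returns such an image with probability close to one. For masked diffusion, we show that exact copying is unlikely for all windows up to nearly the size of the image.

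## 1 Introduction

A diffusion model that fits its training set perfectly returns that training set, so novelty must come from some restriction on the model. Kamb & Ganguli [2] identified locality and translation equivariance as two such restrictions and computed the optimal score under them. Bechara et al. [1] carried this programme over to discrete data. They proved that the unconstrained optimum memorizes and found the constrained optimum in closed form. They did not prove that sampling with the constrained optimum avoids memorization. This leaves the following question:

> *For which window sizes do locality and equivariance prevent the sampler from returning a training image?*

The difficulty is that a local sampler does not reverse the forward process, so its states need not resemble noised data. Kamb & Ganguli [2] show that continuous samples are locally consistent if the trajectory converges, but do not bound the probability of a copy. Hunt et al. [3] locate the noise level at which the posterior of one patch collapses onto one training example, for inputs drawn from the forward process. Other work asks which target laws local denoisers can reproduce, using Markov length and light cones [4, 5] or point-to-set correlations [6]. The growth of correlations during sampling has also been studied with methods from physics [7, 8]. To our knowledge, none of these works determines the window at which the sampler can copy its data.

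We analyse the sampler directly and obtain three results:

- We bound the probability of a full, partial or approximate copy by a quantity exponentially small in the copied area. The bound holds for every local equivariant denoiser, vocabulary and time grid (Section 2).
- We show that the Boltzmann kernel itself attains the length scale in this bound. It can memorize with a window of side $O(L^{1/3})$ (Sections 2 and 3).
- We find the sharp order of the exponent for exact copies in masked diffusion, which separates the two corruption processes (Section 4).

The first result uses classical tools: Harris's graphical construction [9], a count of time-ordered dependency chains as in [10], and a tail bound of Gavinsky et al. [12]. Related concentration results for finitary codings appear in [11]. The second result follows the nucleation-and-growth picture from statistical physics [14]. The main new step is to make a Bayes-optimal denoiser carry out this growth, using only the choice of training set.

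## 2 A critical window for Uniform Discrete Diffusion

Images have $d=L^2$ sites on the torus $\mathbb T=(\mathbb Z/L)^2$, with tokens in a vocabulary $\mathcal V$ of size $K$. Windows are centred squares of side $w=2r+1$, where $3\le w\le L$. A time grid is a sequence of signal levels $0=\alpha_N<\dots<\alpha_0=1$. At level $\alpha_n$, the forward process keeps a token with probability $\alpha_n$ and otherwise resamples it uniformly. The *standard grid* is $\alpha_n=1-n/N$.

As in [1], we use ancestral sampling [13]. The state $X_N$ is uniform. At step $n=N,\dots,1$, each site independently draws a *guess* of its clean token from the denoiser. It then draws its token in $X_{n-1}$ from the forward posterior given that guess and its token in $X_n$. A denoiser is *local and equivariant* if, at each step, all sites apply the same map to the contents of their own windows.

The training set $D$ may contain repeated images. Let $\mathcal N(D)$ be the multiset of its $d|D|$ patches, and let $d_H$ be the Hamming distance. Our starting point is the main result of [1].

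> **Proposition 1 (Boltzmann kernel; Bechara et al. [1]).** The local equivariant denoiser that minimizes the cross-entropy loss on $D$ maps a window $W$ to
> $$
> p_n^\star(v\mid W)=\frac{\sum_{P\in\mathcal N(D)}\mathbf 1\{\mathrm{centre}(P)=v\}\,e^{-\beta_n d_H(P,W)}}{\sum_{P\in\mathcal N(D)}e^{-\beta_n d_H(P,W)}},\qquad \beta_n=\log\Big(1+\frac{\alpha_nK}{1-\alpha_n}\Big).\tag{1}
> $$

**From the denoiser to its samples.** Define
$$
g_n=\frac{\alpha_{n-1}-\alpha_n}{1-\alpha_n},\qquad h_n=\frac{g_n}{\alpha_{n-1}},\qquad \Lambda=\sum_{n=1}^N\min\{1,w^2h_n\},\qquad \ell=w\Lambda .
$$
We call $\ell$ the *reach* of the sampler. Write $\mathrm{kl}(\theta\|p)$ for the relative entropy between Bernoulli laws.

> **Proposition 2 (Novelty).** Take any local equivariant denoiser, any $K$ and any time grid. Let $S\subseteq\mathbb T$ be nonempty, and let $y\in\mathcal V^S$ be a pattern in which no token fills more than a fraction $\phi$ of $S$. Put $p=\phi+e^{-67\Lambda}$. Then, for $p<\theta\le1$,
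> $$
> \mathbb P\big(X_0\text{ agrees with }y\text{ on at least }\theta|S|\text{ sites}\big)\le\exp\Big(-\mathrm{kl}(\theta\|p)\,\frac{|S|}{(135\,\ell)^2}\Big).
> $$

The proof is in Appendix A. Some condition on $y$ is needed, since a training set with one constant image is copied at every window size.

Call an image *varied* if no token fills more than half of it. Take $S=\mathbb T$, $\phi=1/2$ and $\theta=3/4$, so that $\mathrm{kl}(\theta\|p)\ge2(\theta-p)^2\ge1/9$. A union bound gives
$$
\mathbb P\big(X_0\text{ is within distance }d/4\text{ of a translate of a varied image in }D\big)\le d\,|D|\,e^{-(L/(405\ell))^2}.\tag{2}
$$

On the standard grid, $g_n=1/n$ and $\frac1n\le h_n\le\frac1n+\frac1{N-n+1}$. With $\nu=\min\{N,w^2\}$, it follows that
$$
w\nu\le\ell\le2w\nu\,\big(1+\log(N/\nu)\big).\tag{3}
$$
The reach is therefore at least $w^3$ once $N\ge w^2$. One might expect the optimal denoiser to satisfy (2) with $w$ in place of $\ell$. It does not.

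> **Proposition 3 (The Boltzmann kernel can memorize up to its reach).** For every $\eta\in(0,1)$ there is $\kappa\in(0,1)$ with the following property. Use the standard grid and suppose that
> $$
> w/\kappa\le L\le\kappa\,w\min\{N,w^2\}.
> $$
> Then there are a training set $D$ and an integer $K_0$, with $|D|$ and $K_0$ polynomial in $LN/\eta$, such that for every $K\ge K_0$, sampling with the kernel (1) gives
> $$
> \mathbb P\big(X_0\text{ is a training image with }d\text{ distinct tokens}\big)\ge1-\eta .
> $$

Section 3 gives the construction and Appendix B gives the proof. Together, the two propositions yield our main result.

> **Corollary (Critical window).** Use the standard grid with $N\le L^{O(1)}$, and let $w_c=\max\{L/N,\,L^{1/3}\}$.
>
> 1. If $w\le w_c/\log^2L$, the probability in (2) is $e^{-\Omega(\log^2L)}$ for every training set of size $L^{O(1)}$ and every $K$.
> 2. Fix $\eta$, and let $\kappa$ be as in Proposition 3. If $w_c/\kappa\le w\le\kappa L$, there are a training set and a vocabulary of size $L^{O(1)}$ for which the kernel (1) returns a varied training image with probability at least $1-\eta$.

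*Proof.* In the first case $w\nu\le L/\log^2L$, so (3) gives $\ell=O(L/\log L)$, and we apply (2). In the second case $wN$ and $w^3$ are both at least $L/\kappa$, so Proposition 3 applies. ∎

**Interpretation of the threshold.** Information moves a distance of order $w$ whenever a site that sees it is updated. On a fine grid, a window receives about $w^2$ updates, one after another, in the time a single token needs to be updated once. Information can therefore travel a distance $w^3$ before most tokens have changed. A grid with $N<w^2$ steps limits this distance to $wN$.

For $\log L\le N\le w^2$ and images with distinct tokens, the two propositions match up to a constant factor. In this range $\Lambda=N$, and Proposition 2 gives $\mathbb P(X_0=y)\le(2/d)^{(L/(135wN))^2}$. This survives a union bound over polynomially many images once $L/(wN)$ exceeds a constant.

## 3 Constructions that attain the bound

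The training set of Proposition 3 uses $d+3$ tokens. These are a blank $\circ$, a star $*$, a frame token $\#$, and $d$ distinct *labels* $y^{(j)}$, $j\in\mathbb T$, which form the target image $y$. Let
$$
U=\{u\in\mathbb Z^2:\ r<u_1\le3r/2,\ |u_2|\le r/2\}.
$$
The training set has three parts.

1. **Targets.** All $d$ translates of $y$.
2. **Background.** $Q$ copies of an image that is blank except for $s$ stars, no two of them in a common window. We choose $Q$ and $s$ in Appendix B.
3. **Rule images.** A *rule patch* has a label $y^{(j)}$ at its centre and is blank elsewhere, except at no more than two offsets. Each exceptional offset $z$ carries either $y^{(j+z)}$ or a star. Two stars are allowed only at offsets $z$ and $z+u$ with $u\in U$ and $j+z=0$. For each rule patch, we include one image that equals this patch on one window and equals $\#$ elsewhere.

**Mechanism.** The background is so heavily weighted that the sampler first produces only blanks and sparse stars. Two sites that cannot see each other eventually produce stars whose displacement lies in $U$. Only rule images contain such a pair, so a site that sees both stars writes a label. Labels then spread across the torus before a second pair forms. Once they are in the majority, the target patches overwrite everything else.

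The frame token deals with equivariance. The kernel also uses all shifted copies of each rule patch, and most of these have a blank centre. The frame makes them poor matches.

**The logarithm in the reach.** For $N\gg w^2$, Proposition 3 falls short of $\ell$ by the logarithm in (3). This factor cannot be removed from Proposition 2, even with three tokens.

> **Proposition 4 (Fine grids).** For every $\eta\in(0,1)$ there is $\kappa>0$ with the following property. Let $L$ be even, use the standard grid with $N\ge L^6$, and suppose that $1/\kappa\le L\le\kappa w^3\log N$. Then some local equivariant denoiser with $K=3$ returns a checkerboard with probability at least $1-\eta$.

The proof is in Appendix B.5. The denoiser used there is not a Boltzmann kernel.

## 4 Extension to Masked Diffusion Models

In masked diffusion, all sites start masked. At step $n$, each masked site takes its guess with probability $g_n$ and then keeps it. The constrained optimum is an exact patch lookup, which [1] relaxes to a kernel with a fitted temperature. The next bound covers both, however the lookup is defined on unseen contexts.

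> **Proposition 5 (Masked diffusion).** Take any local equivariant denoiser and any time grid. If no token fills more than a fraction $\phi$ of the image $y$, then
> $$
> \mathbb P(X_0=y)\le\exp\Big(-\frac{(1-\phi)\,d}{25\,w^2}\Big).
> $$
> The order $d/w^2$ is sharp. If $L$ is even and $D$ consists of one checkerboard $y$, then the exact lookup on the standard grid satisfies $\liminf_{N\to\infty}\mathbb P(X_0=y)\ge2^{-d/w^2}$.

The proof is in Appendix C. To compare the two processes, let $w$ be a large constant times $L^{1/3}$, let $N=w^2$, and use the training set of Proposition 3. The optimal uniform model returns a varied training image with probability at least $1-\eta$. Every local equivariant masked model does so with probability $e^{-\Omega(L^{4/3})}$, because it cannot revise the tokens it chose without context.

This separation concerns exact copies. For approximate copies, the proof of Proposition 2 applies to masked diffusion with $g_n$ in place of $h_n$.

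## 5 Conclusion

Locality and equivariance force novelty when the image is much larger than the reach of the sampler. The Boltzmann kernel can memorize up to that scale, apart from a logarithmic factor on fine grids.

The threshold is a worst-case statement. Our memorizing training set is engineered and uses a large vocabulary, and the critical window of the kernel (1) for bounded $K$ or for natural images remains open. The constants are not optimized and give no useful bound at MNIST resolution. Our results concern novelty and do not measure sample quality.

# Appendix

## A Local equivariant samplers produce novel images

We first express the sampler through independent variables attached to the sites. We then show that each output token usually depends only on the variables within distance $O(\ell)$.

### A.1 Preliminaries

We use the following result.

**Read-$R$ bound** ([12, Theorem 1.1]). *Let $Y_1,\dots,Y_m$ be $\{0,1\}$-valued functions of independent random variables, each of which is used by at most $R$ of the functions. Let $\bar p$ be the average of the means $\mathbb EY_j$. For $\bar p<\theta\le1$,*
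$$
\mathbb P\Big(\sum_jY_j\ge\theta m\Big)\le e^{-\mathrm{kl}(\theta\|\bar p)\,m/R}.
$$

For $1\le q\le L$, the cycle $\mathbb Z/L$ can be cut into arcs with lengths in $[q,2q-1]$. We call the products of these arcs the boxes of a *$q$-tiling*. Two boxes are *adjacent* if they are equal or touch, possibly at a corner.

The next lemma refines a decomposition used in [1, Lemma 2].

**Lemma 1 (Marks).** *Step $n$ can be realized by giving each site an independent mark, as follows.*

- *Idle, with probability $1-h_n$: the token is kept.*
- *Write, with probability $g_n$: the token is replaced by the guess.*
- *Erase, with probability $h_n-g_n$: the token is resampled uniformly. If the guess equals the current token, the resampling is carried out only with probability $e^{-\beta_n}$.*

*Proof.* Put $\lambda=\alpha_n/\alpha_{n-1}$. Given the current token $v$ and the guess $\hat v$, Bayes' rule gives the new token $v'$ probability
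$$
\frac{\big(\lambda\mathbf 1_{v'=v}+\frac{1-\lambda}K\big)\big(\alpha_{n-1}\mathbf 1_{v'=\hat v}+\frac{1-\alpha_{n-1}}K\big)}{\alpha_n\mathbf 1_{v=\hat v}+\frac{1-\alpha_n}K}.
$$
If $v\ne\hat v$, this expands to $(1-h_n)\mathbf 1_{v'=v}+g_n\mathbf 1_{v'=\hat v}+(h_n-g_n)/K$. If $v=\hat v$, the denominator is larger by the factor $e^{\beta_n}$, so each $v'\ne v$ has probability $(h_n-g_n)e^{-\beta_n}/K$. ∎

### A.2 Proof of Proposition 2

Let $\omega_k$ collect the initial token of site $k$, its marks, and the uniform variables used for its guesses and erasures. The $\omega_k$ are independent.

Take an $r$-tiling. Each box has at most $w^2$ sites, and the window of a site lies within the at most nine boxes adjacent to its own. A box is *active* at step $n$ if one of its sites is not idle. This has probability at most $\min\{1,w^2h_n\}$, independently for different steps.

**Long chains are rare.** A *chain of length $m$ from a box $b$* consists of successively adjacent boxes $b=b_1,\dots,b_m$ and steps $n_1<\dots<n_m$, with $b_j$ active at step $n_j$. The probability that one exists is at most
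$$
9^m\sum_{n_1<\dots<n_m}\ \prod_{j=1}^m\min\{1,w^2h_{n_j}\}\le\frac{(9\Lambda)^m}{m!}\le\Big(\frac{9e\Lambda}m\Big)^m .
$$
Since $9e^2<67$, this is at most $e^{-m}$ when $m\ge67\Lambda$.

**Without a long chain, the output is local.** Consider the event that no chain of length $m$ from $b$ uses only steps larger than $n$. It depends only on the variables in boxes within $m-1$ adjacency moves of $b$. We claim that, on this event, the same variables determine $X_n$ on $b$.

We use induction on $m$. If $b$ is inactive at all steps larger than $n$, then $X_n=X_N$ on $b$. This covers $m=1$. Otherwise, let $n_1$ be the smallest step larger than $n$ at which $b$ is active. On $b$ we have $X_n=X_{n_1-1}$, which is determined by the variables of $b$ and by $X_{n_1}$ on the adjacent boxes. No chain of length $m-1$ from an adjacent box uses only steps larger than $n_1$, so the induction hypothesis applies to those boxes.

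**Concentration.** Fix $m=\lceil67\Lambda\rceil$. For $k\in S$, set $Y_k=1$ if $X_0^{(k)}=y^{(k)}$ or if there is a chain of length $m$ from the box of $k$. Otherwise set $Y_k=0$.

By the claim, $Y_k$ depends only on boxes within $m-1$ moves of the box of $k$. Since $h_1=1$, we have $\Lambda\ge1$. Each $\omega_j$ is therefore used by at most $(2m-1)^2w^2\le(135\ell)^2$ of the $Y_k$.

By equivariance, all tokens of $X_0$ have the same law $\pi$. Hence
$$
\frac1{|S|}\sum_{k\in S}\mathbb EY_k\le e^{-m}+\sum_{v\in\mathcal V}\pi(v)\,\frac{|\{k\in S:y^{(k)}=v\}|}{|S|}\le e^{-m}+\phi\le p .
$$
The number of agreements is at most $\sum_kY_k$. The read-$R$ bound completes the proof, because $\mathrm{kl}(\theta\|\cdot)$ is decreasing on $(0,\theta)$. ∎

## B Proofs for the memorizing constructions

We reduce the sampler to a nearest-patch process (B.1) and determine its guesses (B.2). We then list five likely events (B.3) and show that they force memorization (B.4).

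The letters $c$ and $C$ denote positive absolute constants. Given $\eta$, we choose $A\ge1$ large, then $\delta\le1/30$ small, and then $\kappa$ small. Distances between sites use the maximum norm.

The hypothesis of Proposition 3 implies $w\ge1/\kappa$, $N\ge1/\kappa^2$ and $d\le w^6$. Set $s=\lceil AL/w\rceil$ and $\rho=s/d$. Then $s\le\lfloor L/w\rfloor^2$, so the background image exists, and
$$
A\le\rho wL\le2A,\qquad \rho w^2\le2A\kappa\le\tfrac12 .
$$

In B.1–B.4 we number the steps in the order they are performed, $i=N-n+1$. At step $i$, the write probability is $\frac1{N-i+1}$ and the idle probability is $\frac{(i-1)(N-i)}{i(N-i+1)}$.

### B.1 Reduction to a nearest-patch process

Call a token *void* if it does not occur in $D$. The kernel does not distinguish between void tokens. A training patch is *best* for a window if it has the largest number of matches with it.

The *ideal process* starts with all sites void and uses the marks of Lemma 1. A site guesses the centre of a uniformly chosen best patch, and the choice is restricted to background patches whenever one of them is best. A write replaces the token by the guess. An erase makes the site void, unless the guess equals its token.

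We couple this process with the sampler, identifying all void tokens. At step 1 all patches tie in the void state, and no guess equals the current token. At later steps $e^{-\beta}\le N/K$. The two processes can separate at a given site and step only in four ways:

- An initial or resampled token is not void. This has probability at most $(d+3)/K$.
- A token equal to the guess is resampled. This has probability at most $N/K$.
- The kernel selects a patch that is not best. This has probability at most $d|D|N/K$.
- The kernel selects a best patch outside the background although a background patch is best. This has probability at most $d|D'|/Q$, where $D'$ consists of the targets and rule images.

We have $|D'|\le d+5dw^4$. Choose $Q=\lceil Cd^2N|D'|/\eta\rceil$ and $K_0=\lceil Cd^2N^2|D|/\eta\rceil$. For $K\ge K_0$, a union bound shows that the processes agree throughout with probability at least $1-\eta/2$. From now on we study the ideal process.

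### B.2 The guesses of the ideal process

A *spark* is a pair of stars at sites $a$ and $a+u$ with $u\in U$. We call $a$ its *anchor*. Given $a$, the *correct label* of site $k$ is $y^{(k-a)}$.

A state is *quiet* if it contains only voids, blanks and stars, and has no spark. A state is *anchored at $a$* if the following conditions hold:

- It contains only voids, blanks, stars and correct labels.
- Every spark has anchor $a$.
- Every horizontal or vertical run of $w$ sites contains at least four blanks.

**Lemma 2 (Guesses).** *In a quiet or anchored state, the following hold.*

*(a) Every guess is a blank, a star or, in the anchored case only, the correct label.*

*(b) A site without a star guesses a star with probability at most $2\rho$, and never does so if its window contains a label. In a quiet state, a void site whose window has no star guesses a star with probability at least $\rho$.*

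*(c) A star whose window contains no other star and no label guesses a star.*

*(d) In an anchored state, a void or labelled site whose window contains a label or a spark guesses its correct label.*

*Proof.* Let $B$ be the number of blanks in the window. Let $\sigma=1$ if the window contains a star, and $\sigma=0$ otherwise. The largest number of matches among background patches is $B+\sigma$. If $\sigma=1$, it is attained by the patches whose star falls on a star. If $\sigma=0$, it is attained by the patches with no star on a blank.

A training patch can match two stars only if they form a spark. In a quiet state, therefore, no patch exceeds $B+\sigma$ matches. In an anchored state we have three bounds:

- A patch of a rule image, other than the rule patch itself, contains a full row or column of $\#$. It matches at most $B-4$ blanks and at most three other tokens.
- A rule patch with an incorrect centre matches no label. It also matches at most one star, since matching a spark with anchor $a$ would make its centre correct.
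- A target patch with an incorrect centre matches nothing.

So either some patch exceeds $B+\sigma$ matches and the guess is the correct label, or the guess comes from a best background patch. This proves (a).

For (d), take the rule patch with the correct centre that reproduces one label of the window and, if $\sigma=1$, one star. If the window has no label, take the rule patch that reproduces the spark. The site is not blank, so this patch matches all $B$ blanks and has at least $B+\sigma+1$ matches.

In (c), no patch can exceed $B+1$ matches, and every best background patch has its star at the centre.

For (b), consider a site without a star. A best background patch can have a star at its centre only if the site is void and $\sigma=0$. In that case there are $d-sB$ best patches in each background image, and $s$ of them have a star at the centre. The resulting fraction is $\rho/(1-\rho B)\in[\rho,2\rho]$. If the window of this void site also contains a label, then (d) applies instead. ∎

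### B.3 Five likely events

Generate the guess of site $k$ at step $i$ from an independent uniform variable $\xi_{k,i}\in[0,1]$. We arrange that the guess is a star exactly when $\xi_{k,i}$ is below the probability of a star.

Let $T_k$ be the step of the first write at $k$. The $T_k$ are independent and uniform on $\{1,\dots,N\}$, and site $k$ is void before step $T_k$. Put $J=\lfloor\delta N\rfloor$ and $I=\lfloor9N/10\rfloor$.

A *candidate* is a pair $(k,i)$ with $i\le N/5$, a write mark, and $\xi_{k,i}<2\rho$. Different pairs are candidates independently, each with probability at most $3\rho/N$. A *link* consists of two candidates whose sites differ by an element of $U$. Its *date* is the later of their two steps.

**(E1)** *No link has date at most $J$. The dates of distinct links differ by more than $3J$. No third candidate lies within distance $w$ of a site of a link.*

The expected number of links with a given date is at most $2Ndw^2(3\rho/N)^2\le CA^2/N$. Hence the expected number of links with date at most $J$ is at most $CA^2\delta$. The expected number of pairs of disjoint links with dates within $3J$ of each other is at most $CA^4\delta$. The expected number of links with a nearby third candidate is at most $CA^2\rho w^2\le CA^3\kappa$. This last count also covers two links that share a candidate. So (E1) fails with probability at most $C(A^4\delta+A^3\kappa)$.

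**(E2)** *Some link consists of two first writes, both at steps at most $N/10$ and both with $\xi<\rho$.*

Each site independently has such a first write with probability at least $\rho/11$. Let $S=\{0,\dots,\lfloor r/5\rfloor\}^2$ and $S'=S+(\lfloor r/5\rfloor+r+1,0)$, so that $S'-S\subseteq U$. Both squares contain such a site with probability at least $c(\rho w^2)^2$. The torus contains $cL^2/w^2$ disjoint translates of $S\cup S'$. So (E2) fails with probability at most $e^{-cA^2}$.

**(E3)** *Every horizontal or vertical run of $w$ sites contains at least four pinned sites.* Here a site is *pinned* if it has no candidate and its last non-idle mark up to step $I$ is a write at a step at most $J$.

Sites are pinned independently. The product of the idle probabilities telescopes, so a site is pinned with probability at least
$$
\sum_{i=1}^J\frac1{N-i+1}\cdot\frac iI\cdot\frac{N-I}{N-i}\;-\;\rho\;\ge\;c\delta^2 .
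$$
By Chernoff's bound, (E3) fails with probability at most $2de^{-c\delta^2w}$.

**(E4)** *Every window contains more than $0.6\,w^2$ sites with $N/5<T_k\le I$.*

By Hoeffding's inequality, this fails with probability at most $de^{-cw^2}$.

For the last event, take a $\lceil r/10\rceil$-tiling and call its boxes *cells*. Each cell has at least $w^2/900$ sites, and sites in adjacent cells lie in each other's windows. For $r\ge20$, the sides of a cell are at most $r/4$.

**(E5)** *For all cells $b,b'$ and every multiple $i_0\le N/2$ of $J$, there are sites $k_1\in b,\dots,k_m\in b'$ in successively adjacent cells with $i_0<T_{k_1}<\dots<T_{k_m}\le i_0+J$.*

Fix a self-avoiding path from $b$ to $b'$ with $m\le CL/w\le C\kappa\min\{N,w^2\}$ cells. Starting from step $i_0$, wait in each cell in turn for the next first write. Different cells are independent. While the current step is at most $i_0+J$, the next wait exceeds an integer $t\le J$ with conditional probability at most $e^{-tw^2/(900N)}$.

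The waits, truncated at $J+1$, are therefore dominated by variables $1+E_j$, where the $E_j$ are independent exponentials of mean $\mu=900N/w^2$. Markov's inequality applied to $\exp(\sum_jE_j/(2\mu))$ gives
$$
\mathbb P\Big(\sum_{j\le m}E_j>x\Big)\le2^me^{-x/(2\mu)}.\tag{4}
$$
With $x=J-m$ and $\kappa$ small, this is at most $e^{-c\delta w^2}$. So (E5) fails with probability at most $Cd^2\delta^{-1}e^{-c\delta w^2}$.

Recall that $d\le w^6$ and $w\ge1/\kappa$. With $A$, $\delta$ and $\kappa$ chosen in that order, all five events hold with probability at least $1-\eta/2$.

### B.4 Proof of Proposition 3

Assume (E1)–(E5). The rest of the argument is deterministic.

**A single spark appears.** Let $\tau$ be the first step after which a spark is present, with $\tau=\infty$ if there is none. All earlier states are quiet by Lemma 2(a). By Lemma 2(b), every star created up to step $\min\{\tau,N/5\}$ comes from a candidate.

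Suppose that $\tau>N/10$. The two sites in (E2) lie outside each other's windows, and by (E1) no other candidate is near them. They become stars at their first writes by Lemma 2(b), and remain stars by Lemma 2(c). This produces a spark by step $N/10$, a contradiction. Hence $\tau\le N/10$.

Any spark present after step $\tau$ comes from a link of date $\tau$. By (E1), this spark is unique and $\tau>J$. Let $a$ be its anchor.

Each pinned site is written from a quiet state at some step up to $J$. It has no candidate, so it receives a blank. It is then idle through step $I$. By (E3), the condition on blanks in the definition of an anchored state holds after each of the steps $J,\dots,I$.

**Labels reach every cell.** The states after steps $\tau,\dots,\tau+3J$ are anchored at $a$, by induction. Indeed, Lemma 2(a) allows only the permitted tokens. Since $\tau+3J\le N/5$, new stars still come from candidates. A new spark would thus give a second link with date in $(\tau,\tau+3J]$, which (E1) excludes. By Lemma 2(d), labels do not change while the state is anchored.

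Let $i_0$ be the first multiple of $J$ that is at least $\tau$. The sites whose windows contain the spark form a rectangle with sides larger than $r/2$, and this rectangle contains a cell. By (E5), some site of that cell has its first write in $(i_0,i_0+J]$. By (E1) and Lemma 2(c), the spark survives at least until a label appears. Lemma 2(d) therefore shows that a label is present after step $i_0+J$.

Apply (E5) at time $i_0+J$, starting from the cell of this label. Each site on the resulting paths is void and sees a label at its first write, so it receives its correct label. Every cell therefore contains a label after step $i_0+2J\le\tau+3J$.

From then on every window contains a label, and Lemma 2(b) shows that no star is created. The state thus stays anchored through step $I$. By Lemma 2(d), every site with $N/5<T_k\le I$ receives its correct label and keeps it through step $I$.

**The target takes over.** By (E4), after step $I$ every window contains more than $0.6\,w^2$ correct labels and no incorrect one. The correct target patch matches all these labels. Other target patches match nothing. Every remaining patch matches at most three labels, so it has fewer than $0.4\,w^2+3$ matches.

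Hence every site guesses its correct label. No label is lost and no incorrect label is written, so the same argument applies at all later steps. At the last step every mark is a write. The output is the translate $k\mapsto y^{(k-a)}$, which belongs to $D$. Adding the error probabilities from B.1 and B.3 completes the proof. ∎

### B.5 Proof of Proposition 4

We return to the backward index $n$, and choose $A$, $\delta$ and $\kappa$ afresh in the same order. The tokens are $\circ$, $+$ and $-$. Put $\rho=A/(d\log N)$.

At steps $n>\sqrt N$, the denoiser guesses $\circ$. At steps $n\le\sqrt N$, a site that sees a sign takes the first such sign in a fixed order of offsets, and guesses the sign that continues it as a checkerboard. A site that sees no sign guesses $+$ if its uniform variable is below $\rho$, and guesses $\circ$ otherwise.

The first phase exactly reverses the forward process started from the blank image. Its final state is therefore blank, except with probability at most $d/\sqrt N\le1/L$. Since $h_n-g_n\le1/(N-n+1)$, the second phase has no erase mark, except with probability at most $2/L$.

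Call a write in the second phase a *seed* if its uniform variable is below $\rho$. Seeds occur independently, with probability $\rho/n$ per site at step $n$. Except with probability $e^{-cA}+CA^2\delta$, both of the following hold:

- The first seed occurs at a step $n_0\ge N^{0.45}$.
- No two seeds at steps $n,n'\ge N^{0.4}$ satisfy $|\log(n/n')|\le\delta\log N$.

Use the cells of B.3. The marks after the first seed are independent of the past. A cell $b$ has no write in the steps $n'<n\le n''$ with probability $(n'/n'')^{|b|}$. Measured in $\log n$, the wait for its next write is thus dominated by $2/w^2$ plus an exponential of mean $900/w^2$, as long as $n\ge N^{0.4}\ge w^2$.

Join the cell of the first seed to every other cell by a self-avoiding path of at most $CL/w\le C\kappa w^2\log N$ cells. By (4) and a union bound, all these paths are traversed within $\delta\log N$ units of $\log n$, except with probability
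$$
C^{L/w}e^{-c\delta w^2\log N}\le N^{-c\delta}.
$$
On these events, every cell contains a sign before a second seed can act. All signs then belong to one checkerboard, and they never change. The last step fills in the remaining sites. The total failure probability is at most $\eta$. ∎

## C Proofs for Masked Diffusion

**Upper bound in Proposition 5.** The steps at which the sites are revealed are independent and identically distributed. Order the sites by the time they are revealed, breaking ties with independent uniform variables. Call a site a *pioneer* if it comes first in its window. This has probability $1/w^2$.

A pioneer is revealed while its whole window is masked, so its token depends only on its own random variables. By equivariance, the law $\pi$ of this token, given that the site is a pioneer, is the same for all sites. Let $F_k$ be the event that $k$ is a pioneer and its token differs from $y^{(k)}$. Then
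$$
\sum_k\mathbb P(F_k)=\frac1{w^2}\sum_k\big(1-\pi(y^{(k)})\big)\ge\frac{(1-\phi)\,d}{w^2}.
$$

Take a $\lceil(r+1)/2\rceil$-tiling, and let $m$ be its number of boxes. The sides are at most $r+1$, so each box contains at most one pioneer. The variable $Y_b=1-\sum_{k\in b}\mathbf 1_{F_k}$ is therefore an indicator.

Each $F_k$ depends only on the variables in the window of $k$, and a window meets at most $25$ boxes. Each site's variables are thus used by at most $25$ of the $Y_b$. If $X_0=y$, then every $Y_b$ equals one. With $\bar p$ the average of the means $\mathbb EY_b$, the read-$R$ bound at $\theta=1$ gives
$$
\mathbb P(X_0=y)\le\bar p^{\,m/25}\le e^{-m(1-\bar p)/25}=\exp\Big(-\frac1{25}\sum_k\mathbb P(F_k)\Big).
$$

**Lower bound in Proposition 5.** As $N\to\infty$, the sites are revealed at distinct steps with probability tending to one. On this event their order is uniform.

Suppose that all revealed tokens agree with the checkerboard $y$. A pioneer then receives the token of $y$ with probability $1/2$. Any other site sees a revealed token, which fixes the parity, so the exact lookup gives it the token of $y$ with probability one.

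Given the order, the output therefore equals $y$ with probability $2^{-Z}$, where $Z$ is the number of pioneers. Since $\mathbb EZ=d/w^2$, Jensen's inequality gives $\mathbb E\,2^{-Z}\ge2^{-d/w^2}$. ∎
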